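# Bounded or cube-root: battery oversizing for causal voltage tracking at the interconnection points of linearised radial feeders

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to constant factors, how much more energy capacity a real-time controller needs than a planner with perfect foresight in order to track voltage setpoints with battery energy storage systems (BESS). The setting is a linearised radial feeder with lossless batteries and circular apparent-power limits, on which the other voltage limits are inactive. The planner's batteries last $\tau$ sampling periods, where $\tau$ exceeds a feeder-dependent constant, and the horizon is $T\ge\tau$. Every such feeder belongs to one of two classes. In the first, a constant oversizing factor suffices for all horizons. In the second, the necessary and sufficient factor is $\Theta((T/\tau)^{1/3})$, and a fixed factor $b$ leaves a minimax squared tracking error of $\Theta(T/b^4)$ on long horizons. A geometric criterion decides the class. With one interconnection point, a feeder is in the second class exactly when two batteries see different $R/X$ ratios. The lower bounds hold for all causal controllers, and all constants depend on the feeder.

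*Keywords:* energy storage systems, voltage control, distribution networks, online optimisation, lower bounds

## 1. Introduction

Batteries in a distribution network can help to hold the voltage at its interconnection points with the transmission network. Zhao, Parisio and Milanović [1] pose this service as a finite-horizon problem with state-of-charge (SoC) and apparent-power constraints. They address it with an online primal–dual method and state a dynamic regret bound $O(\sqrt{T\Delta})$, where $\Delta$ is the drift of the per-slot optimisers. A related feedback controller is given in [2].

Per-slot optimisers do not plan their stored energy, so this bound leaves open how closely a real-time controller can approach the solution of the horizon problem. The sharpest form of the question is the following. Suppose that a planner who knows the future can meet every setpoint. How much larger must the batteries be for a controller without foresight to do the same?

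Earlier work falls into three groups.

*Causal dispatch.* Causal policies can fall short of clairvoyant ones for deferrable loads [3], for partly available storage [4] and for two batteries during a communication outage [5]. The associated procurement cost is studied in [6] as the price of causality.

*Online storage control.* Lyapunov methods trade capacity against cost [7, 8], and the usual quadratic-drift argument gives an oversizing factor $O(\sqrt{T/\tau})$ for the present problem. Asgari and Neely [9] find the minimax regret for a scalar store against fixed policies.

*Pursuit and adversarial scheduling.* The closest work mathematically is Rote's pursuit game [10], in which an equally fast target is observed with bounded error. The distance can grow as $t^{1/3}$ in the Euclidean plane, but stays bounded under polyhedral speed limits. Andrews and Zhang [11] find a related contrast between infinite and finite sets of channel rates.

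Both the contrast between curved and polyhedral sets and the idea of a small hidden sidestep come from [10]. That result does not transfer directly. Here the set of available moves changes with each setpoint and has both flat and curved parts. The adversary must also keep the planner's SoC bounded using only setpoints that the feeder can realise.

*Main contribution*

The following results are proved for the lossless linearised model of Section 2.

1. On every feeder, one causal controller tracks exactly with oversizing $O(1+(T/\tau)^{1/3})$, without knowing $T$ or $\tau$ (Theorem 3.1).
2. On every radial feeder, either a constant factor suffices or this cube-root order is optimal. No intermediate order occurs (Theorem 3.2).
3. For a large family of feeders, the class can be read from the sensitivity matrices (Proposition 3.3). Two batteries and one interconnection point can already rule out every constant factor.

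On feeders of the second class, it follows that the bound of [1] cannot be extended to the horizon problem uniformly in $\tau$, even with any fixed oversizing (Section 3.3).

## 2. Causal voltage tracking problem

### 2.1. Network and battery model

The feeder is a tree rooted at a bus of fixed voltage. It has $k$ interconnection points and $N$ BESS. Let $Z_{ci}=R_{ci}+\mathrm jX_{ci}$ be the rating of unit $i$ multiplied by the impedance of the lines shared by the paths from the root to point $c$ and to unit $i$. The corresponding columns are $Z_i$, $R_i$ and $X_i$. Units with $Z_i=0$ are discarded.

Unit $i$ injects $z_i=(p_i,q_i)$, measured relative to its rating. In the linearised DistFlow model [12], the fleet changes the voltages at the interconnection points by

$$Az=Rp+Xq,\qquad A=[R\;\;X]. \tag{1}$$

The following assumptions hold throughout.

- **A.1** Every line has positive resistance and reactance, and (1) is exact.
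- **A.2** The only instantaneous limit is $z\in\mathcal D:=\{z:p_i^2+q_i^2\le1\text{ for all }i\}$. In particular, voltage limits at other buses are inactive.
- **A.3** The batteries are lossless and start at the middle of their SoC range. Their state is the discharged energy $s_t=p_1+\dots+p_t\in\mathbb R^N$.

Two units are *equivalent* if their columns $Z_i$ are positive multiples of each other. Equivalent units are merged into one unit whose column is the sum of theirs. Nothing is lost by this. A weighted average of their schedules is a schedule for the merged unit, and a schedule for the merged unit can be copied to each of them. From now on, no two units are equivalent.

### 2.2. Problem formulation

The *request* $w_t\in\mathbb R^k$ is the setpoint minus the uncontrolled voltage, and the tracking error is $e_t=Az_t-w_t$. For $\tau\ge1$, a sequence $w_1,\dots,w_T$ is *$\tau$-serviceable* if some schedule $z_t^*\in\mathcal D$ satisfies

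$$Az_t^*=w_t,\qquad \|s_t^*\|_\infty\le\tau\qquad(1\le t\le T).$$

A *causal controller* chooses $z_t\in\mathcal D$ from $w_1,\dots,w_t$ and may know $A$, $T$ and $\tau$. It is thus better informed than the distributed controller of [1]. It has *oversizing* $b\ge1$ if $\|s_t\|_\infty\le b\tau$ on all $\tau$-serviceable sequences. Randomisation does not help: by convexity, the expected action is a deterministic controller that does at least as well.

Table 1: Quantities studied

| Symbol | Definition |
|---|---|
| $b^*(T,\tau)$ | infimum of the oversizing with which $e_t\equiv0$ is achievable on all $\tau$-serviceable sequences |
| $\mathcal E^*(T,\tau,b)$ | minimax value of $\sum_t\lVert e_t\rVert^2$ over those sequences, with oversizing $b$ |
| $\mathcal W$ | set $A\mathcal D$ of attainable requests |
| $Q(w)$ | set of $p$ such that $(p,q)\in\mathcal D$ and $Rp+Xq=w$ for some $q$ |

Unmarked norms are Euclidean. The symbols $c$ and $C$ denote positive constants that depend only on $A$ and may change from line to line.

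## 3. Causal voltage control and its limits

### 3.1. Controller design

Two dispatches that meet the same request differ by a vector of $\ker A$. A nonzero vector of a subspace is *elementary* if its support is minimal. Let $v^1,\dots,v^J$ be the elementary vectors of $\ker A$, one for each support, scaled so that the smallest nonzero entry has modulus 1. Let $G$ be the $N\times J$ matrix of their $p$-parts, and let $\Pi$ be the orthogonal projection onto its range. Define

$$\Phi(s)=\min\Big\{\tfrac13\sum_j|y_j|^3:\;Gy=\Pi s\Big\}. \tag{2}$$

This assigns the energy imbalance to the elementary exchanges and charges each a cubic cost. At each step the controller solves one convex programme:

$$z_t\in\arg\min\{\Phi(s_{t-1}+p):\;z\in\mathcal D,\;Az=w_t\}. \tag{3}$$

### 3.2. Capacity analysis

**Theorem 3.1.** *Under A.1–A.3, controller (3) meets every $\tau$-serviceable sequence exactly, with*

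$$\|s_t\|_\infty\le C\big(\tau+\tau^{2/3}t^{1/3}\big). \tag{4}$$

*Moreover, $\mathcal E^*(T,\tau,b)\le CT/b^4$ for all $b\ge1$.*

The proof, in Appendix A, uses the curvature of the inverter limits. Whenever controller and planner disagree, their midpoint has spare rating, which the controller could spend on reducing $\Phi$. Curvature is used in a similar way for fast rates in online learning [13].

**Theorem 3.2.** *Under A.1–A.3, with equivalent units merged, the following alternative holds.*

*(a) If $Q(w)$ is a polytope for every $w\in\mathcal W$, then $b^*(T,\tau)\le C$ for all $T$ and all $\tau\ge1$.*

*(b) Otherwise there is a constant $\tau_0$ with the following property. For all $\tau\ge\tau_0$, all $T$ and every causal controller with oversizing $b$, some $\tau$-serviceable sequence forces*

$$\sum_{t=1}^T\|e_t\|\;\ge\;\frac{cT}{b^2}-C\tau b. \tag{5}$$

*Consequently, for $\tau\ge\tau_0$,*

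$$b^*(T,\tau)=\Theta\big((T/\tau)^{1/3}\big)\ \text{ if }T\ge\tau,\qquad \mathcal E^*(T,\tau,b)=\Theta(T/b^4)\ \text{ if }T\ge C\tau b^3. \tag{6}$$

Part (a) is proved in Appendix B and inequality (5) in Appendix C. The first statement in (6) follows from (4) and from (5) with $e_t\equiv0$. The second follows from Theorem 3.1, (5) and the Cauchy–Schwarz inequality.

**Proposition 3.3.** *Suppose also that every column of $R$ lies in the column space of $X$. Then case (a) holds if and only if $X_1,\dots,X_N$ are linearly independent and $R_i=\rho_iX_i$ for some scalars $\rho_i$. In that event $b^*\le2$.*

The proof is in Appendix D.

**Remark 3.1.** The hypothesis of Proposition 3.3 holds if all lines have the same $R/X$ ratio. It also holds if $X$ has rank $k$, as it does when $k=1$ or when each interconnection point hosts a BESS. Three consequences follow.

- With one interconnection point, case (a) holds exactly when all the original units see the same ratio $R_i/X_i$.
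- If $X$ has rank $k$ and more than $k$ units remain after merging, case (b) holds.
- If $X$ is square and invertible, case (a) holds exactly when $X^{-1}R$ is diagonal.

### 3.3. Consequence for dynamic regret

Take the loss of [1] with tracking at the interconnection points, $\frac\gamma2\|e_t\|^2+\frac\omega2C_2(z_t)$, where the operating cost $C_2$ is nonnegative and bounded on $\mathcal D$. Consider a feeder in case (b), with $\tau\ge\tau_0$, $T\ge C\tau b^3$ and $\omega\le c\gamma/b^4$.

On the sequence of Theorem 3.2, the planner pays at most $C\omega T$, so the controller's regret against the planner is at least $c\gamma T/b^4$. The planner's schedule in Appendix C is constant on blocks of $\lfloor\tau/\tau_0\rfloor$ steps. Its drift is therefore $\Delta=O(T/\tau)$, and $\sqrt{T\Delta}=O(T/\sqrt\tau)$.

Hence no causal controller with fixed oversizing has regret $O(\sqrt{T\Delta})$, uniformly in $\tau$, against all SoC-feasible schedules. This does not contradict the bound in [1], whose benchmark is per-slot.

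## 4. Case study

The examples are analytical. Each feeder is a path with one BESS of unit rating at every non-root bus. Table 2 follows from Proposition 3.3.

Table 2: Oversizing needed for exact causal tracking

| Line impedances | Interconnection points | $b^*$ |
|---|---|---|
| $1+\mathrm j,\ 3+3\mathrm j$ | bus 2 | at most 2 |
| $1+\mathrm j,\ 3+\mathrm j$ | bus 2 | $\Theta((T/\tau)^{1/3})$ |
| three equal lines | bus 3 | at most 2 |
| three equal lines | buses 1, 3 | $\Theta((T/\tau)^{1/3})$ |
| three equal lines | buses 1, 2, 3 | at most 2 |

The first two rows show that changing one reactance can change the class. The last three show that a uniform $R/X$ ratio does not guarantee case (a), and that $b^*$ is not monotone in the set of interconnection points.

## 5. Conclusion

On a linearised radial feeder with lossless batteries and circular inverter limits, foresight is worth either a constant factor in energy capacity or a factor of order $(T/\tau)^{1/3}$. The lower bound applies to centralised and distributed controllers alike.

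The constants depend on the feeder and have not been optimised. Controller (3) is centralised, and $J$ may be exponential in $N$. Conversion losses, active voltage limits and AC power flow are not covered.

## Appendix A. Proof of Theorem 3.1

If $G=0$, all exact dispatches have the same $p$, and the bounds on $s_t$ below are immediate. Assume that $G\neq0$.

**Properties of $\Phi$.** Let $y(s)$ be the unique minimiser in (2), and put $\psi(y)=y|y|$, applied entrywise. The Lagrange multiplier in the range of $G$ is unique. Hence the convex function $\Phi$ is differentiable, and

$$G^\top\nabla\Phi(s)=\psi(y(s)). \tag{A.1}$$

There is also a constant $L$ such that

$$\|y(s)-y(s')\|_\infty\le L\|s-s'\|_\infty. \tag{A.2}$$

This is a form of the bound on scaled projections in [14], and a direct proof is short. Say that $x'$ *conforms* to $x$ if every nonzero entry of $x'$ has the sign of the corresponding entry of $x$. Put $x=y(s)-y(s')$. The vector $\psi(y(s))-\psi(y(s'))$ has the same signs as $x$ and, by (A.1), is orthogonal to $\ker G$. So no nonzero vector of $\ker G$ conforms to $x$.

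The polyhedron of solutions of $Gx'=\Pi(s-s')$ that conform to $x$ is therefore bounded, and $x$ is a convex combination of its vertices. Each vertex is supported on linearly independent columns of $G$. There are finitely many such sets of columns, which gives (A.2).

**One step.** Fix $\delta\in[0,1]$ and run (3) with $\mathcal D$ replaced by $(1+\delta)\mathcal D$. Put $v=z_t-z_t^*\in\ker A$ and $y=y(s_t)$.

Every vector of a subspace is a sum of elementary vectors that conform to it [15]. Thus $v=\sum_ja_jv^j$, where $|a_j|\le\|v_i\|\le3$ whenever the two-dimensional block $v_i^j$ is nonzero. Let $\chi=\max_i\sum_j\|v_i^j\|\ge1$.

The midpoint $\bar z=(z_t+z_t^*)/2$ satisfies $\|\bar z_i\|^2\le\frac12((1+\delta)^2+1)-\frac14\|v_i\|^2$. Since $1+\delta+\|\bar z_i\|\le4$, this gives

$$1+\delta-\|\bar z_i\|\ge\frac\delta4+\frac{\|v_i\|^2}{16}.$$

Consequently

$$\bar z-\frac1\chi\sum_j\Big(\frac\delta4+\frac{a_j^2}{16}\Big)\operatorname{sign}(y_j)\,v^j$$

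is feasible at step $t$. First-order optimality of $z_t$, together with (A.1), yields

$$\sum_ja_j\psi(y_j)\le-\frac1\chi\sum_j\Big(\frac\delta2+\frac{a_j^2}8\Big)y_j^2. \tag{A.3}$$

Let $d_t=s_t-s_t^*$, which lies in the range of $G$. By (A.2), $|y_j(d_t)-y_j|\le L\tau$, so $|\psi(y_j(d_t))-\psi(y_j)|\le2L\tau|y_j|+L^2\tau^2$. Convexity and (A.3) give

$$\begin{aligned}\Phi(d_t)-\Phi(d_{t-1})&\le\sum_ja_j\psi(y_j(d_t))\\&\le\sum_j\Big(2L\tau|a_jy_j|-\frac{a_j^2y_j^2}{8\chi}+3L^2\tau^2\Big)-\frac{\delta\|y\|^2}{2\chi}\\&\le11J\chi L^2\tau^2-\frac{\delta\|y\|^2}{2\chi}.\end{aligned} \tag{A.4}$$

**Exact tracking.** With $\delta=0$, summing (A.4) gives $\Phi(d_t)\le C\tau^2t$. Since $d_t=Gy(d_t)$, one has $\|d_t\|\le C\Phi(d_t)^{1/3}$, and (4) follows.

**Fixed oversizing.** Let $\delta>0$. By (A.4), $\Phi(d_t)$ can exceed $\Phi(d_{t-1})$ only if $\|y(s_t)\|\le C\tau/\sqrt\delta$. In that case (A.2) gives $\Phi(d_t)\le C\tau^3\delta^{-3/2}$. By induction this bound holds at every step, so $\|s_t\|_\infty\le C_1\tau/\sqrt\delta$ for some constant $C_1\ge1$.

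If $b\ge C_1$, take $\delta=(C_1/b)^2$ and apply $z_t/(1+\delta)\in\mathcal D$. This controller has oversizing $b$ and error $\|e_t\|\le\delta\|w_t\|\le C/b^2$. If $b<C_1$, the idle controller satisfies the same error bound with a larger $C$. ∎

## Appendix B. Proof of Theorem 3.2(a)

**Edge directions.** For a set $I$ of units, let $\mathcal P_I$ be the space of $p$-parts of the vectors of $\ker A$ that vanish outside $I$. Let $U$ consist of the coordinate vectors and one generator of each one-dimensional $\mathcal P_I$.

Every edge of every $Q(w)$ is parallel to a member of $U$. To see this, lift its endpoints to dispatches $z,z'$ and put $I=\{i:z_i\ne z_i'\}$. The midpoint of $z$ and $z'$ is strictly inside the disc for each $i\in I$. The midpoint of the edge can therefore be moved both ways within $Q(w)$ along any direction of $\mathcal P_I$. Since an edge is a face, $\mathcal P_I$ is exactly its direction.

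**A zonotope.** Write

$$\mathcal Y=\sum_{u\in U}[-u,u]=\{y:\langle\nu,y\rangle\le1\text{ for all }\nu\in\mathcal N\},$$

with $\mathcal N$ finite. By compactness, there is $\varepsilon>0$ such that, for each $y\in(1+\varepsilon)\mathcal Y$, the constraints with $\langle\nu,y\rangle\ge1$ are all tight at one common point of $\mathcal Y$.

If $\nu$ is tight at $\sum_ut_uu$, where $|t_u|\le1$, then $t_u=\operatorname{sign}\langle\nu,u\rangle$ whenever $\langle\nu,u\rangle\neq0$. So two normals that are tight at a common point never have opposite strict signs on any $u\in U$.

**The controller.** Put $M=3\tau\max_\nu\|\nu\|_1/\varepsilon$. Call $\nu$ *active* at step $t$ if $\langle\nu,s_{t-1}\rangle\ge M$. Let $g$ be the sum of the active normals, and choose a vertex $p_t$ of $Q(w_t)$ that minimises $\langle g,p\rangle$.

It is shown by induction that $s_t\in(1+\varepsilon)M\mathcal Y$. Suppose that this holds before step $t$. At each step up to $t$, the function $\langle g,\cdot\rangle$ is nondecreasing along all edges leaving the chosen vertex. By the sign property, so is $\langle\nu,\cdot\rangle$ for each active $\nu$. The chosen vertex therefore minimises every active $\langle\nu,\cdot\rangle$ over that step's polytope.

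Fix $\nu$, and let $r\le t$ be the last step at which it is inactive. Such a step exists because $s_0=0$. Then

$$\langle\nu,s_t\rangle\le\langle\nu,s_r\rangle+\langle\nu,s_t^*-s_r^*\rangle\le M+\|\nu\|_1+2\tau\|\nu\|_1\le(1+\varepsilon)M.$$

This completes the induction, and $\|s_t\|_\infty\le C\tau$. ∎

## Appendix C. Proof of Theorem 3.2(b)

### C.1. Forks

The adversary repeatedly issues requests that the planner can meet in two different ways. A *fork family* consists of:

- a $C^2$ curve $g:\Lambda\to\mathbb R^N$, where $\Lambda=[\lambda_0-\ell,\lambda_0+\ell]$ and $0<\ell\le1$;
- a set $\mathcal S\subset\mathbb R^N$ containing 0;
- constants $\tau_0,K,n_0\ge1$ and $m>0$.

For each $\lambda\in\Lambda$, integer $n\ge n_0$ and $\sigma\in\mathcal S$, there must be a request sequence of length at most $Kn$, called a *fork*, and two schedules $z_t^\pm\in\mathcal D$ that both meet it exactly. Started from $\sigma$, both schedules must stay in $[-\tau_0,\tau_0]^N$ and end at states $\sigma^\pm\in\mathcal S$ with

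$$\langle g'(\lambda),\sigma^+-\sigma^-\rangle\ge m. \tag{C.1}$$

Finally, for both signs and all actions $z_t\in\mathcal D$ with errors $e_t$,

$$\sum_t\langle g(\lambda),p_t-p_t^\pm\rangle\ge-\frac Kn-K\sum_t\|e_t\|. \tag{C.2}$$

**Lemma C.1.** *If a fork family exists, then (5) holds for all $\tau\ge\tau_0$.*

*Proof.* First let $\tau=\tau_0$. The difference $d=s-\sigma$ between the controller's and the planner's states has norm at most $D=\sqrt N(b+1)\tau_0$. Let $\Gamma\ge m$ bound $\|g\|$, $\|g'\|$ and $\|g''\|$ on $\Lambda$. Put $M=2\Gamma D/\ell$ and

$$\Psi(d)=\max_{\lambda\in\Lambda}\big\{\langle g(\lambda),d\rangle-M(\lambda-\lambda_0)^2\big\}.$$

Then $\Psi(0)=0$ and $\Psi(d)\le\Gamma D$. A maximiser $\lambda$ satisfies $M(\lambda-\lambda_0)^2\le\Gamma D|\lambda-\lambda_0|$, so $|\lambda-\lambda_0|\le\ell/2$.

The adversary issues the fork for this $\lambda$ and the current $\sigma$. Let $s'$ be the controller's state afterwards, and put $d^\pm=s'-\sigma^\pm$. By (C.2),

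$$\langle g(\lambda),d^\pm\rangle\ge\langle g(\lambda),d\rangle-\eta,\qquad\eta=\frac Kn+K\sum_{\rm fork}\|e_t\|.$$

Put $h=m/(8M)\le\ell/2$, and bound $\Psi(d^\pm)$ from below by evaluating at $\lambda\mp h$. Taylor's theorem and (C.1) give

$$\frac{\Psi(d^+)+\Psi(d^-)}2\ge\Psi(d)-\eta+\frac{mh}2-\Big(M+\frac{\Gamma D}2\Big)h^2\ge\Psi(d)-\eta+\frac{m^2}{32M}.$$

The requests are the same for both signs. The adversary can therefore choose, after the fork, the schedule with the larger $\Psi(d^\pm)$. With $n=\lceil\max\{n_0,64KM/m^2\}\rceil$, each fork raises $\Psi$ by at least $m^2/(64M)-K\sum_{\rm fork}\|e_t\|$.

Run $\lfloor T/(Kn)\rfloor$ forks and fill the remaining steps with zero requests. The resulting sequence is $\tau_0$-serviceable. Since $D$, $M$ and $n$ are all $\Theta(b)$, summing over the forks gives $\sum_t\|e_t\|\ge cT/b^2-Cb$.

For general $\tau\ge\tau_0$, hold each request for $P=\lfloor\tau/\tau_0\rfloor\ge\tau/(2\tau_0)$ steps. This turns $\tau_0$-serviceable sequences into $\tau$-serviceable ones. Averaging the controller's actions over each block gives a causal controller for $\tau_0$, with horizon $\lfloor T/P\rfloor$ and oversizing $2b$. Its total error is at most $1/P$ times the original total error. Applying the first part gives (5). ∎

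It remains to construct a fork family. Call two units *aligned* if the vectors $(|Z_{ci}|)_c$ and $(|Z_{cj}|)_c$ are proportional. There are two cases.

### C.2. Some pair of units is aligned

**Lemma C.2.** *If units 1 and 2 are aligned and not equivalent, then $X_1$ and $X_2$ are parallel, and $R_i=\rho_iX_i$ for $i=1,2$, with $\rho_1\ne\rho_2$.*

*Proof.* Divide each column by the unit's rating. The *attachment* of a unit is the last bus on its path from the root that also lies on the path to some interconnection point. The column depends only on the attachment. By A.1, the modulus of the path impedance increases strictly away from the root.

The two columns have the same support, namely the set of points fed through one line leaving the root. Let $o$ be the last bus common to the paths to all these points. A unit attached at or above $o$ has a column that is constant on the support. A unit attached strictly below $o$ has a nonconstant modulus vector, whose minimum on the support is the modulus of the path impedance to $o$.

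Suppose that one unit is attached strictly below $o$. Then so is the other, and the two modulus vectors are equal because their minima agree. Their common maximum is the modulus of the path impedance to either attachment. Take a point at or below the first attachment. The maximum is attained there, so the second attachment also lies on the path to that point. Strict monotonicity makes the attachments equal, and the units are equivalent, a contradiction.

Both columns are therefore constant on their common support. Their ratios $\rho_i$ differ because the units are not equivalent. ∎

**A family of cycles.** Put $\alpha=R^\top\mathbf1$, $\beta=X^\top\mathbf1$ and $\rho_i=\alpha_i/\beta_i>0$ for all units. This agrees with Lemma C.2 for $i=1,2$. Let $\varphi(u)=u/\sqrt{1-u^2}$. For $\lambda\ge0$, let $u_i(\lambda)\in(0,\frac12)$ be the unique root of

$$\lambda\varphi(u_i)+\varphi(2u_i)=(1+\lambda)\rho_i, \tag{C.3}$$

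and set $g_i=\alpha_i-\beta_i\varphi(u_i)$. These functions are smooth, and $g_i>0$ because $\varphi(u_i)<\varphi(2u_i)$.

Differentiating (C.3) at $\lambda=0$, where $\varphi(2u_i)=\rho_i$, gives

$$\frac{g_i'}{g_i}=-\frac{\varphi'(u_i)}{2\varphi'(2u_i)}=-\frac4{(4+3\rho_i^2)^{3/2}}.$$

Hence $g_1'/g_1\ne g_2'/g_2$ on some compact interval $\Lambda\subset(0,1)$. Let $\theta(\lambda)$ be the unit vector parallel to $(1/g_1,-1/g_2,0,\dots,0)$ with $\langle g',\theta\rangle>0$.

Define the dispatches

$$z^{\rm a}_i=\big(u_i,\sqrt{1-u_i^2}\big),\qquad z^{\rm b}_i=-\big(2u_i,\sqrt{1-4u_i^2}\big).$$

By (C.3), they minimise over $\mathcal D$, respectively, the linear functions

$$\mathcal L^{\rm a}(z)=\langle g,p\rangle-\langle\mathbf1,Az\rangle,\qquad\mathcal L^{\rm b}(z)=\langle g,p\rangle+\lambda^{-1}\langle\mathbf1,Az\rangle.$$

For $h\in\mathbb R^N$, let $\mathcal Th$ have blocks $(h_i,-\varphi(u_i)h_i)$. These blocks are tangent to the circles at $z^{\rm a}$, and $\mathcal L^{\rm a}(\mathcal Th)=0$. For $i=1,2$, one has $R_i-\varphi(u_i)X_i=g_iX_i/\beta_i$ and $X_1/\beta_1=X_2/\beta_2$. Therefore $A\mathcal T\theta=0$.

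**The fork.** Let $\mathcal S$ be the unit ball, and put

$$\hat z^\pm=z^{\rm a}+\frac1n\mathcal T(\pm\theta-\sigma)-\frac{K_1}{n^2}(0,\mathbf1).$$

For sufficiently large constants $K_1$ and $n_0$, Taylor's theorem gives $\hat z^\pm\in\mathcal D$ for all $n\ge n_0$.

The two schedules repeat the cycle $(\hat z^\pm,z^{\rm a},z^{\rm b})$ exactly $n$ times. They generate the same requests, since $A\mathcal T\theta=0$. Each cycle changes the state by $(\pm\theta-\sigma)/n$. The schedules thus stay in $[-2,2]^N$ and end at $\sigma^\pm=\pm\theta$, which gives (C.1).

At the first step of a cycle, any action satisfies $\mathcal L^{\rm a}(z_t)\ge\mathcal L^{\rm a}(z^{\rm a})\ge\mathcal L^{\rm a}(\hat z^\pm)-C/n^2$. Hence

$$\langle g,p_t-p_t^\pm\rangle\ge-C/n^2-C\|e_t\|.$$

At the other two steps, $\mathcal L^{\rm a}$ and $\mathcal L^{\rm b}$ give the same bound without the term $C/n^2$. Summing proves (C.2).

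### C.3. No pair of units is aligned

Write $\mathcal W^\circ$ for the relative interior of $\mathcal W$, which contains 0. For $w\in\mathcal W$ and $0<\varepsilon<1$, the request $(1-\varepsilon)w$ lies in $\mathcal W^\circ$. Moreover,

$$Q((1-\varepsilon)w)\to Q(w)\quad\text{in Hausdorff distance as }\varepsilon\to0. \tag{C.4}$$

Indeed, the left side contains $(1-\varepsilon)Q(w)$, and all its limit points lie in $Q(w)$.

Let $V(g,w)=\min_{p\in Q(w)}\langle g,p\rangle$. This function is convex in $w$ and bounded in modulus by $\sqrt N\|g\|$. If $\mathcal W$ contains a relative ball of radius $r$ about $w$, convexity gives

$$\langle g,p\rangle\ge V(g,w)-\frac{2\sqrt N\|g\|}r\|Az-w\|\qquad\text{for all }z\in\mathcal D. \tag{C.5}$$

**Lemma C.3.** *There are finitely many requests $w^j\in\mathcal W^\circ$ and a constant $c_0>0$ such that, for each unit vector $\xi$, some $j$ satisfies $\langle\xi,p\rangle\ge c_0$ for all $p\in Q(w^j)$.*

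*Proof.* Let $\mu\in\mathbb R^k$ satisfy $\mu^\top Z_i\ne0$ for all $i$. Then $\langle\mu,Az\rangle$ has a unique maximiser $z(\mu)$ over $\mathcal D$, with

$$p_i(\mu)=\frac{\mu^\top R_i}{|\mu^\top Z_i|}.$$

Thus $Q(Az(\mu))=\{p(\mu)\}$ and $p(-\mu)=-p(\mu)$.

The vectors $p(\mu)$ span $\mathbb R^N$. To prove this, suppose that $\sum_i\xi_ip_i(\mu)\equiv0$, and restrict to a generic line $\mu=\mu_0+t\mu_1$. Put $t_i=-\mu_0^\top Z_i/\mu_1^\top Z_i$, so that

$$|\mu^\top Z_i|^2=|\mu_1^\top Z_i|^2(t-t_i)(t-\bar t_i).$$

No $Z_i$ is a complex multiple of another $Z_j$ or of $\bar Z_j$, since such units would be aligned. For a generic line, the sets $\{t_i,\bar t_i\}$ are therefore pairwise disjoint, and $\mu_1^\top R_i\ne0$ for all $i$.

If $t_i$ is real, then $p_i$ jumps at $t_i$ while every other $p_j$ is continuous there, so $\xi_i=0$. If $t_i$ is not real, continue the identity analytically from a real interval towards $t_i$, avoiding the other roots. The numerator of $p_i$ has only a real zero. So $p_i$ becomes unbounded while the other terms stay bounded, and again $\xi_i=0$.

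By spanning and oddness, each unit vector $\xi$ has $\langle\xi,p(\mu)\rangle>0$ for some $\mu$. Compactness of the sphere gives finitely many $\mu^j$ and $c_0>0$ with $\max_j\langle\xi,p(\mu^j)\rangle\ge2c_0$ for all unit $\xi$. Take $w^j=(1-\varepsilon)Az(\mu^j)$ with $\varepsilon$ small, and apply (C.4). ∎

**A curved piece of boundary.** By hypothesis, some $Q(w)$ is not a polytope. Such a request can be found in $\mathcal W^\circ$, for the following reason. A polytope whose edges are parallel to the set $U$ of Appendix B has at most one vertex for each chamber of the hyperplanes $u^\perp$, $u\in U$. A Hausdorff limit of polytopes with a bounded number of vertices is a polytope, and (C.4) applies.

Fix such a request $w^\circ\in\mathcal W^\circ$, and put $V(g)=V(g,w^\circ)$. This function is concave and semialgebraic. A semialgebraic function on $\mathbb R^N$ is $C^2$ on a dense open set with finitely many connected components [16, Ch. 7]. On that set, $\nabla V(g)$ is the unique minimiser of $\langle g,\cdot\rangle$ over $Q(w^\circ)$.

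If the Hessian vanished throughout that set, then $\nabla V$ would take finitely many values there. By continuity of $V$, the set $Q(w^\circ)$ would be their convex hull. So there are a point $g_0$ of the set and a unit vector $\theta$ with $\theta^\top\nabla^2V(g_0)\theta<0$.

Put $g(\lambda)=g_0+\lambda\theta$ and $\hat p(\lambda)=\nabla V(g(\lambda))$. For small $\ell,m>0$, the curve $\hat p$ is $C^1$ on $[-2\ell,2\ell]$ and satisfies $\langle\theta,\hat p'\rangle\le-m$ there. For $|\lambda|\le\ell$ and $n\ge1/\ell$, the points $\hat p^\pm=\hat p(\lambda\mp1/n)\in Q(w^\circ)$ satisfy

$$\|\hat p^\pm-\hat p(\lambda)\|\le\frac{C_2}n,\qquad\langle\theta,\hat p^+-\hat p^-\rangle\ge\frac mn,\qquad\langle g(\lambda),\hat p^\pm\rangle\le V(g(\lambda))+\frac{C_2}{n^2}, \tag{C.6}$$

for a constant $C_2$. The last inequality follows from the first and from the optimality of $\hat p^\pm$ for $g(\lambda\mp1/n)$.

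**The fork.** Put $r_0=N/c_0$, and let $\mathcal S$ be the ball of radius $r_0+C_2$. Build a reference schedule from $\sigma\in\mathcal S$ by repeating the following two operations $n$ times.

1. Issue $w^\circ$ and dispatch $\hat p(\lambda)$.
2. While the reference state $x$ has $\|x\|>r_0$, issue the request $w^j$ that Lemma C.3 assigns to $\xi=-x/\|x\|$. Dispatch a minimiser of $\langle g(\lambda),\cdot\rangle$ over $Q(w^j)$.

Each step of operation 2 lowers $\|x\|^2$ by at least $2c_0r_0-N=N$. The reference state is therefore bounded by a constant, the sequence has length $O(n)$, and the final state has norm at most $r_0$.

The schedules $z^\pm$ use $\hat p^\pm$ in operation 1 and otherwise copy the reference schedule. By (C.6), their states stay within $C_2$ of the reference state, so they are bounded and end in $\mathcal S$. Since $g'=\theta$ and $\sigma^+-\sigma^-=n(\hat p^+-\hat p^-)$, condition (C.1) holds. Finally, (C.5) at each step and the last inequality of (C.6) give (C.2).

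A fork family exists in both cases, and Lemma C.1 completes the proof. ∎

## Appendix D. Proof of Proposition 3.3

Suppose that the $X_i$ are independent and $R_i=\rho_iX_i$. Then $w$ determines each $\rho_ip_i+q_i$, so $Q(w)$ is a box. Choose $p_{t,i}$ to minimise $|s_{t,i}|$. Whenever $s_{t,i}>0$, this choice is the smallest admissible value, so $p_{t,i}\le p^*_{t,i}$. Summing from the last time $r$ with $s_{r,i}\le0$ gives $s_{t,i}\le s^*_{t,i}-s^*_{r,i}\le2\tau$. The lower bound is symmetric, so $b^*\le2$.

Conversely, suppose that every $Q(w)$ is a polytope, and write $R=XH$. Let $\pi=X^\top\mu$ be an elementary vector of the row space of $X$, with support $I$. By minimality, the columns of $X$ outside $I$ span the part of its column space that is orthogonal to $\mu$. Define

$$F(p)=\langle R^\top\mu,p\rangle+\sum_{i\in I}|\pi_i|\sqrt{1-p_i^2}.$$

Choose $p^\circ\in(-1,1)^N$ with $\nabla F(p^\circ)\ne0$. Put $q_i^\circ=\operatorname{sign}(\pi_i)\sqrt{1-(p_i^\circ)^2}$ on $I$ and $q_i^\circ=0$ elsewhere, and let $w=A(p^\circ,q^\circ)$.

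Near $p^\circ$, the set $Q(w)$ coincides with $\{F\ge F(p^\circ)\}$. One inclusion follows by multiplying $Rp+Xq=w$ by $\mu^\top$. For the other, take $q_i=t\operatorname{sign}(\pi_i)\sqrt{1-p_i^2}$ on $I$, with $t\le1$ close to 1 and chosen to satisfy that scalar equation. The remaining residual is small, lies in the column space of $X$ and is orthogonal to $\mu$. It can therefore be supplied by small $q_i$ outside $I$.

A polytope coincides locally with its tangent cone. So $F$ is locally constant on the tangent hyperplane at $p^\circ$, and its Hessian vanishes on that hyperplane. The Hessian is diagonal, with negative entries exactly on $I$. It follows that $I$ is a single index $i$, and that $R^\top\mu=H^\top\pi$ is supported on $\{i\}$.

The row space of $X$ is spanned by its elementary vectors, so it is a coordinate subspace. No column of $X$ vanishes, so this subspace is $\mathbb R^N$. Thus the $X_i$ are independent and $H$ is diagonal. ∎

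## References

[1] T. Zhao, A. Parisio, J. V. Milanović, Distributed control of battery energy storage systems in distribution networks for voltage regulation at transmission–distribution network interconnection points, Control Engineering Practice, doi:10.1016/j.conengprac.2021.104988.

[2] Y. Mao, J. L. Mathieu, V. Dvorkin, Online feedback optimization of energy storage to smooth data center grid impacts, arXiv:2603.20564 (2026).

[3] D. Madjidian, M. Roozbehani, M. A. Dahleh, Battery capacity of deferrable energy demand, arXiv:1610.01973 (2016).

[4] D. Angeli, Z. Dong, G. Strbac, On optimal coordinated dispatch for heterogeneous storage fleets with partial availability, arXiv:2203.08659 (2022).

[5] Outage-tolerance time under DER communication loss, arXiv:2612.10661 (2026).

[6] S. Li, A. Shetty, K. Poolla, P. Varaiya, Optimal resource procurement and the price of causality, arXiv:1906.02907 (2019).

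[7] M. J. Neely, Universal scheduling for networks with arbitrary traffic, channels, and mobility, in: 49th IEEE Conference on Decision and Control, 2010.

[8] J. Qin, Y. Chow, J. Yang, R. Rajagopal, Control of generalized energy storage networks, arXiv:1504.05661 (2015).

[9] K. Asgari, M. J. Neely, Optimal regret for online storage control via cumulative policies, arXiv:2609.21262 (2026).

[10] G. Rote, Pursuit-evasion with imprecise target location, in: 14th ACM–SIAM Symposium on Discrete Algorithms, 2003.

[11] M. Andrews, L. Zhang, Scheduling over a time-varying user-dependent channel with applications to high-speed wireless data, Journal of the ACM 52 (5) (2005).

[12] M. E. Baran, F. F. Wu, Optimal capacitor placement on radial distribution systems, IEEE Transactions on Power Delivery 4 (1) (1989) 725–734.

[13] R. Huang, T. Lattimore, A. György, C. Szepesvári, Following the leader and fast rates in online linear prediction: curved constraint sets and other regularities, Journal of Machine Learning Research 18 (2017).

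[14] G. W. Stewart, On scaled projections and pseudoinverses, Linear Algebra and its Applications 112 (1989) 189–193.

[15] R. T. Rockafellar, The elementary vectors of a subspace of $R^N$, in: Combinatorial Mathematics and its Applications, University of North Carolina Press, 1969, pp. 104–127.

[16] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.
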